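# Least-squares error bounds from one copy of the noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of a shape-constrained least-squares fit is controlled, with high probability, by the local Gaussian width of the constraint set. The manuscript *Active monotonic regression* uses this bound to allocate trials when measuring forgetting functions. However, the usual proofs rely on Gaussian concentration of measure. Here, we prove the bound from first principles, with a smaller deviation term, by adding an independent copy of the noise. The proof needs only Jensen's inequality, Markov's inequality, and the independence of the sum and difference of two independent standard Gaussian vectors. We also correct the manuscript's guarantee for adaptive allocation in the $\ell_\infty$ norm.

## 1 Introduction

An experimenter who measures how memory fades knows a good deal about the curve before running any trials: recall is bounded, it declines with delay, and the decline slows. Such knowledge confines the curve to a convex set. The manuscript [1] proposes to save trials by fitting within that set and allocating measurements according to its geometry.

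No result in [1] is labelled a theorem. We take its main theorem to be Lemma 5, the error bound in which its analysis of least squares culminates and on which its $\ell_2$ allocation programs rest. That bound is proved through two preparatory lemmas and an appeal to concentration for suprema of Gaussian processes.

Concentration is more than the problem requires. The bound allows a factor of two in front of the Gaussian width, and for a convex set the geometric part of the argument does not need it. We spend that factor on the probabilistic part instead. Showing that a supremum rarely goes far above *twice* its mean takes only a few lines.

Here, we use this observation to give a complete proof (Section 4.1). The other result of [1] that could be called its main one is Lemma 2, which compares adaptive and oracle allocations. With the usual Chernoff confidence sets, its cost bound is false as stated. Section 4.3 gives a corrected version and a counterexample.

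## 2 Localization and concentration

Error bounds of this kind are proved in two steps. The first, *localization*, bounds the error by the supremum of the noise over a neighborhood of the truth. The manuscript takes this step from Plan, Vershynin and Yudovina [10]. The second step bounds the upper tail of that supremum.

The shortest earlier treatment we know is Bellec's [2, Theorem 2.3], which localizes using the optimality condition for a convex projection and then cites Gaussian concentration. Our localization step is the same as his. Chatterjee [3] and van de Geer and Wainwright [11] obtain two-sided results, also from Gaussian concentration.

Gaussian concentration has short proofs of its own, notably the rotation argument of Maurey and Pisier [9] and the covariance argument of Bobkov, Götze and Houdré (see [5]). Both join two Gaussian vectors by a continuous path, differentiate along it, and integrate. Both also need an extra argument for nonsmooth functions such as a supremum.

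Our contribution is to replace all of this by one algebraic identity, with no path, gradient or smoothing. The argument can be viewed as the Maurey–Pisier quarter turn taken in two finite steps. The independence of sum and difference that it uses is the device behind Fernique's theorem [4] and Gaussian data fission [6]. Deriving tail bounds by averaging out an independent copy is standard in symmetrization (see, e.g., [8]). The resulting tail inequality is a known consequence of concentration, but we are not aware of an earlier appearance of this proof.

## 3 Constrained regression

### 3.1 Problem description

Let $K\subseteq\mathbb R^n$ be closed and convex, and let $\mu\in K$ be unknown. We observe
$$b=A\mu+\xi,\qquad \xi\sim\mathcal N(0,I_m),$$
where $A$ is a fixed $m\times n$ matrix and, as in [1], $H=A^TA$ is invertible. In the application, each row of $A$ selects a timepoint, so $H=\operatorname{diag}(\tau)$ when timepoint $i$ receives $\tau_i$ trials. Writing $\|x\|_H=\|H^{1/2}x\|_2$, the unconstrained and constrained estimates are
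$$\widetilde\mu=H^{-1}A^Tb,\qquad \widehat\mu=\Pi_{K,H}(\widetilde\mu)=\arg\min_{\nu\in K}\|\nu-\widetilde\mu\|_H .$$
Closedness serves only to make the minimum exist.[^1] We wish to bound $\|\widehat\mu-\mu\|_H$.

### 3.2 Reduction to a Euclidean projection

Set
$$T=H^{1/2}(K-\mu),\qquad Z=H^{1/2}(\widetilde\mu-\mu),\qquad p=H^{1/2}(\widehat\mu-\mu).$$
Then $T$ is a closed convex set containing $0$, the point of $T$ nearest to $Z$ is $p$, and $\|p\|_2=\|\widehat\mu-\mu\|_H$. Moreover, $Z=H^{-1/2}A^T\xi\sim\mathcal N(0,I_n)$.

**Definition 1 (Gaussian width)** *The global width of $T$ and its local width at scale $t$ are*
$$W(T)=\mathbb E\sup_{u\in T}\langle u,Z\rangle,\qquad W_t(T)=\mathbb E\sup_{u\in T:\,\|u\|_2\le t}\langle u,Z\rangle .$$

## 4 Error bounds and allocations

### 4.1 Mean-width bound for the $\ell_2$ objective

The first lemma contains all of the probability that we need.

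**Lemma 1** *Let $U$ be a nonempty compact convex set with $\|u\|_2\le t$ for all $u\in U$, where $t>0$. Let $h(z)=\max_{u\in U}\langle u,z\rangle$ and $Z\sim\mathcal N(0,I)$. Then for every $s>0$,*
$$\mathbb P\big(h(Z)>2\,\mathbb Eh(Z)+s\big)\le e^{-s^2/(4t^2)} .$$

**Proof** Let $Z'$ be an independent copy of $Z$. Choose $v\in U$, as a function of $Z+Z'$, to maximize $\langle v,Z+Z'\rangle$.[^2] With $R=\langle v,Z-Z'\rangle$,
$$h(Z+Z')=2\langle v,Z'\rangle+R\le 2h(Z')+R .$$
Average over $Z'$. Since $h$ is convex and $\mathbb EZ'=0$, Jensen's inequality gives
$$h(Z)\le 2\,\mathbb Eh(Z)+\mathbb E[R\mid Z]. \tag{1}$$
The vector $Z-Z'\sim\mathcal N(0,2I)$ is independent of $Z+Z'$, and hence of $v$. So $\mathbb Ee^{\lambda R}=\mathbb Ee^{\lambda^2\|v\|_2^2}\le e^{\lambda^2t^2}$. By the inequalities of Markov and Jensen, for $\lambda>0$,
$$\mathbb P\big(\mathbb E[R\mid Z]>s\big)\le e^{-\lambda s}\,\mathbb Ee^{\lambda R}\le e^{-\lambda s+\lambda^2t^2}.$$
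Take $\lambda=s/(2t^2)$. ■

The error bound now follows by rescaling $p$.

**Theorem 1** *For every $t>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\widehat\mu-\mu\|_H\le\max\Big\{t,\ \frac{2W_t(T)}{t}\Big\}+2\sqrt{\log(1/\delta)} . \tag{2}$$
*In particular, with probability at least $1-\delta$,*
$$\|\widehat\mu-\mu\|_H\le\sqrt{2W(T)}+2\sqrt{\log(1/\delta)} . \tag{3}$$

**Proof** Let $d=\|p\|_2$ and $U=\{u\in T:\|u\|_2\le t\}$, and define $h$ as in Lemma 1, so that $\mathbb Eh(Z)=W_t(T)$. The segment from $0$ to $p$ lies in $T$, so $\|Z-ap\|_2^2$ is minimized over $a\in[0,1]$ at $a=1$. Hence $d^2\le\langle p,Z\rangle$. Either $d\le t$, or else $tp/d\in U$ and
$$td\le\langle tp/d,\,Z\rangle\le h(Z).$$
By Lemma 1, $h(Z)\le 2W_t(T)+2t\sqrt{\log(1/\delta)}$ with probability at least $1-\delta$. This proves (2).

For (3), take $t=\sqrt{2W(T)}$ and use $W_t(T)\le W(T)$. There is nothing to prove if $W(T)=\infty$, or if $W(T)=0$, which forces $T=\{0\}$. ■

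Theorem 1 is Lemma 5 of [1], with $\sqrt{8\log(1/\delta)}$ improved to $\sqrt{4\log(1/\delta)}$. The manuscript writes (2) and (3) as one chain, whose second link is to be read at the value of $t$ just chosen. It also allows $t=0$, where $W_t(T)/t$ must be read as its monotone limit. That case follows from (2) by Fatou's lemma as $t\downarrow0$.

### 4.2 Brief aside: Binary responses

Responses in a memory task are Bernoulli, and the same proof covers their least-squares fit. Suppose the $b_i\in\{0,1\}$ are independent with $\mathbb Eb=A\mu$, and put $\xi=b-A\mu$. Then $p=A(\widehat\mu-\mu)$ is the point of $T=A(K-\mu)$ nearest to $\xi$. Define $U$ and $h$ from this $T$ as before, and use $\xi$ in place of $Z$.

Inequality (1) still holds, because it used only that the noise is centered. Given $\xi+\xi'$, the coordinates of $\xi-\xi'$ are independent, and each is either zero or a fair sign. Thus
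$$\mathbb Ee^{\lambda R}\le\mathbb E\prod_i\cosh(\lambda v_i)\le e^{\lambda^2t^2/2}.$$
The remaining steps, with $\lambda=s/t^2$, show that with probability at least $1-\delta$,
$$\|\widehat\mu-\mu\|_H\le\max\Big\{t,\ \frac{2\,\mathbb Eh(\xi)}{t}\Big\}+\sqrt{2\log(1/\delta)} .$$
Bounds of this type are ordinarily derived from Talagrand's concentration inequality for convex functions (see [7]).

### 4.3 Max-width allocation for the $\ell_\infty$ objective

#### 4.3.1 Oracle and adaptive allocations

We turn to Lemma 2 of [1], which is independent of the results above. The manuscript obtains confidence sets $V(\tau)$ from a Chernoff bound but does not write them out. For Gaussian noise, coordinatewise Chernoff bounds give the boxes
$$V(\tau)=\{x:\tau_ix_i^2\le1\text{ for all }i\},$$
up to a constant that rescales all costs equally.

Let $N=K\cap(\widehat\mu+V(\tau^-))$ be the confidence set from the previous round, and fix $\rho>0$ and $\alpha\ge1$. (The algorithm of [1] uses $\alpha>2$.) The oracle and adaptive programs minimize the cost $\sum_i\tau_i$ over $\tau\in\mathbb R^n_+$ subject to, respectively,
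$$\|y-\mu\|_\infty\le\rho\qquad\text{for all }y\in K\cap(\mu+V(\tau)), \tag{4}$$
$$\|y-\nu\|_\infty\le\alpha\rho\qquad\text{for all }\nu\in N,\ y\in K\cap(\nu+\alpha V(\tau)). \tag{5}$$

As in [1], we assume that $N$ lies within $\ell_\infty$ distance $\kappa$ of $\mu$, where $0<\kappa<\alpha\rho$. We also assume that $K-\mu$ agrees, on the cube $\|x\|_\infty\le\alpha\rho+\kappa$, with the cone $C$ that it generates. We work on the event $\mu\in N$, which is implicit in [1].

The claim in [1] is that the adaptive solution satisfies (4) and costs at most $(1-\frac{\kappa}{\alpha\rho})^{-2}$ times as much as an oracle solution $\tau^*$. However, the uncertainty about $\mu$ has to be paid for twice: once in moving the confidence set from $\nu$ to $\mu$, and again in measuring the error from $\nu$.

**Lemma 2** *Every $\tau$ satisfying (5) satisfies (4). Let $\kappa'=\kappa\rho\max_i\sqrt{\tau_i^*}$. If $\gamma=1-\frac{\kappa+\kappa'}{\alpha\rho}$ is positive, the adaptive solution costs at most $\gamma^{-2}\sum_i\tau_i^*$.*

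**Proof** If (4) fails, some $x\in(K-\mu)\cap V(\tau)$ has $\|x\|_\infty>\rho$. Shrink $x$ so that $\rho<\|x\|_\infty\le\rho+\kappa/\alpha$. The cone assumption gives $\mu+\alpha x\in K$, so (5) fails at $\nu=\mu$.

Next, every $x\in C\cap V(\tau^*)$ has $\|x\|_\infty\le\rho$. Otherwise we could shrink it to have norm in $(\rho,\alpha\rho+\kappa]$, placing it in $K-\mu$ and contradicting (4) for $\tau^*$.

Now take $\tau=\gamma^{-2}\tau^*$, and let $\nu,y$ be as in (5). Then $y-\nu\in\alpha\gamma V(\tau^*)$ and $\nu-\mu\in(\kappa'/\rho)V(\tau^*)$. Adding, we find $y-\mu\in C\cap(\alpha\gamma+\kappa'/\rho)V(\tau^*)$. Hence
$$\|y-\nu\|_\infty\le\|y-\mu\|_\infty+\kappa\le\alpha\gamma\rho+\kappa'+\kappa=\alpha\rho,$$
so $\tau$ satisfies (5). ■

#### 4.3.2 A matching example

Monotone sequences already show that the correction is necessary.

**Lemma 3** *Let $K=\{y:y_1\ge\dots\ge y_n\}$ with $n\ge2$. Let $\mu=\widehat\mu=0$, let $\tau_i^-=\kappa^{-2}$ for all $i$, and suppose $2\kappa<\alpha\rho$. Then $\tau^*=\rho^{-2}(1,0,\dots,0,1)$, and every $\tau$ satisfying (5) obeys*
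$$\sum_i\tau_i\ \ge\ \min\Big\{\frac n2,\ \Big(1-\frac{2\kappa}{\alpha\rho}\Big)^{-2}\Big\}\sum_i\tau_i^* .$$

**Proof** Positive multiples of $\mathbf e_1$ and $-\mathbf e_n$ lie in $K$, so (4) forces $\tau_1,\tau_n\ge\rho^{-2}$. By monotonicity these two conditions also suffice. This identifies $\tau^*$.

Let $\tau$ satisfy (5). We are done if every $\tau_j\ge\rho^{-2}$, so fix $j$ with $\tau_j<\rho^{-2}$. Put $\theta=\alpha^2/(\alpha\rho-2\kappa)^2$, and suppose that $\tau_i<\theta$ for all $i<j$. For $\eta>0$, define $\nu\in N$ and $y\in K$ by
$$\nu_i=\begin{cases}\kappa,&i<j,\\-\kappa,&i\ge j,\end{cases}\qquad y_i=\begin{cases}\alpha\rho-\kappa+\eta,&i\le j,\\-\kappa,&i>j.\end{cases}$$
The coordinates of $y-\nu$ equal $\alpha\rho-2\kappa+\eta$ before $j$, $\alpha\rho+\eta$ at $j$, and zero after $j$. For small $\eta$ this vector lies in $\alpha V(\tau)$, contradicting (5).

So $\tau_i\ge\theta$ for some $i<j$. Reversing the order and the signs of the coordinates gives $\tau_k\ge\theta$ for some $k>j$. The cost is therefore at least $2\theta=(1-\frac{2\kappa}{\alpha\rho})^{-2}\sum_i\tau_i^*$. ■

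In this example $\kappa'=\kappa$, so the bound of Lemma 2 is attained for large $n$. With $\kappa=2\rho$, $\alpha=8$ and $n=8$, the cost ratio is exactly $4$, whereas [1] asserts at most $16/9$.

The example is local. It can be placed inside the set $S$ of discretized forgetting functions in [1] by translating $K$ to an interior point of $S$, intersecting with $S$, and taking $\rho$ small.

## 5 Discussion

The proof of Theorem 1 rests on one fact: a direction chosen by looking at $Z+Z'$ cannot overfit $Z-Z'$. Gaussian concentration remains stronger than Lemma 1, since it gives both tails and removes the factor of two in front of the mean. The error bound of [1] needs neither refinement. Because $\|x\|_2\le\|x\|_H/\sqrt{\min_i\tau_i}$ when $H=\operatorname{diag}(\tau)$, Theorem 1 is also enough to justify the manuscript's oracle allocation program for the $\ell_2$ objective.

## References

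[1] *Active monotonic regression*. Manuscript.

[2] P. C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Annals of Statistics*, 46(2):745–780, 2018. arXiv:1510.08029.

[3] S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42(6):2340–2381, 2014.

[4] X. Fernique. Intégrabilité des vecteurs gaussiens. *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, 270:1698–1699, 1970.

[5] C. Houdré. A covariance representation and an elementary proof of the Gaussian concentration inequality. arXiv:2410.06937, 2024.

[6] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079, 2021.

[7] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[8] D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Annals of Probability*, 31(4):2068–2081, 2003.

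[9] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pages 167–241. Springer, 1986.

[10] Y. Plan, R. Vershynin, and E. Yudovina. High-dimensional estimation with geometric constraints. arXiv:1404.3749, 2014.

[11] S. van de Geer and M. J. Wainwright. On concentration for (regularized) empirical risk minimization. arXiv:1512.00677, 2015.

[^1]: A minimizer over a convex set is also a minimizer over its closure, and passing to the closure does not change the widths in Definition 1.

[^2]: For instance, take the maximizer of least norm. It is measurable, being the limit as $k\to\infty$ of the Euclidean projections of $k(Z+Z')$ onto $U$.
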